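# A Final Ascent That Survives Optimal Regularization: Width and Density in Randomly Masked Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label noise, the test loss of a network can rise again at large width, a phenomenon called the *final ascent*. In the random feature model used to explain it, the ascent vanishes if the regularization is retuned at each width, and a random mask merely rescales the regularization. We show that both facts fail when the two layers of a sparsely masked linear network are trained together. For the same Gaussian data and every ratio of samples to dimension, we compute the limiting test loss under optimal weight decay. As width grows, this loss strictly decreases to the Bayes risk, stays there, and then strictly increases to the risk of the optimally tuned lasso. The ascent is governed by one number, the logarithm of the fan-out divided by the fan-in. Its cause is that the mask turns weight decay into an explicit entropic penalty, which moves from $\ell_2$ to $\ell_1$ as this number grows. The effect already occurs at widths proportional to the input dimension.

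## 1 Introduction

Xue, Whitecross and Mirzasoleiman (2024) found that label noise can make an intermediate width optimal. They also studied *density*, the fraction of weights kept by a random mask, and recommended wider but sparser models. Their theory trains one layer of a linear network. There, density $\alpha$ is equivalent to replacing the ridge parameter $\lambda$ by $\lambda/\alpha$.

In that theory the ascent comes from holding $\lambda$ fixed. With $\lambda$ tuned, adding random features does not hurt (Nakkiran et al., 2021; Simon et al., 2024). However, the experiments of Xue et al. train all layers, and they show that density then does something $\ell_2$ regularization does not. This suggests a question: **which regularizer does a random mask induce when all layers are trained, and can it cause a final ascent that no weight decay removes?**

We answer this for two-layer linear networks, keeping their data model. With input dimension $d$ and width $p$, a neuron reads about $\alpha d$ inputs (the *fan-in*), and an input feeds about $\alpha p$ neurons (the *fan-out*). At moderate fan-out, the mask treats all coefficients alike. At fan-out exponential in the fan-in, most inputs feed a few neurons that happen to see unusually many large coefficients. Training can use these neurons to represent large coefficients cheaply, including those that are large because of noise.

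Our results carry three messages.

- A final ascent can survive optimal regularization, even when $\lambda$ is chosen with knowledge of the teacher.
- Once the fan-out is large, density acts as $\ell_2$ regularization exactly when $\log(\alpha p)\ll\alpha d$.
- Past that point, making the model wider and sparser at a fixed parameter count increases the loss on these data.

## 2 Related Work

**Optimal regularization.** Nakkiran et al. (2021) prove that tuned ridge regression on random projections of isotropic data improves with model size. Simon et al. (2024) obtain this for general spectra, using a deterministic risk estimate, as a step toward a general principle that wider tuned networks are better. We give an exactly solvable family of trained networks in which the principle fails for weight decay.

**Penalties induced by architecture.** Weight decay on sparsely connected two-layer linear networks is known to induce group norms (Dai, Karzand and Srebro, 2021; Tibshirani, 2021). The norm that arises here is the latent group lasso, whose variational and dual forms we use (Obozinski, Jacob and Vert, 2011). Taking every group of size $k$ gives the $k$-support norm (Argyriou, Foygel and Srebro, 2012). These works treat prescribed groups. We are not aware of an earlier determination of the limiting penalty for random groups, or of the resulting risk as a function of their number.

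**Random sparsity.** Golubeva, Neyshabur and Gur-Ari (2021) observe benefits of width at a fixed parameter count and relate them to the kernel at initialization. Edelman et al. (2023) show that width helps sparsely initialized networks learn parities by supplying lucky neurons. A similar search over neurons is what harms the network in our setting.

**Techniques.** Describing the convex hull of random $0/1$ vectors by an entropy constraint goes back to Dyer, Füredi and McDiarmid (1992). We need a sparse version that may discard a vanishing fraction of coordinates, in which $\log(\alpha p)$ replaces $\log p$. Its proof uses the truncated likelihood ratio familiar from soft covering (Cuff, 2013). We pass from penalty to risk by Gaussian comparison (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015), localizing by strong convexity as in Miolane and Montanari (2021). The ridge and lasso risks at the two ends of our ascent are known (Dobriban and Wager, 2018; Bayati and Montanari, 2012).

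## 3 Theoretical Analysis of Randomly Masked Linear Networks

We first compute the risk and describe its shape, and then identify the penalty responsible. All proofs are in Appendix A.

### 3.1 Effect of Width: Final Ascent under Optimal Regularization

Let $X\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,I_d/d)$ columns, and let $y=X^\top\theta+\epsilon$ with $\theta\sim\mathcal N(0,I_d)$ and $\epsilon\sim\mathcal N(0,\sigma^2I_n)$. The mask $M\in\{0,1\}^{p\times d}$ has independent Bernoulli$(\alpha)$ entries. The objects $X,\theta,\epsilon,M$ are independent. The network $f(x)=\mu^\top(V\odot M)x$ is a global minimizer over $(V,\mu)$ of

$$\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\left(\|V\|_F^2+\|\mu\|^2\right).\tag{1}$$

Writing $f(x)=\hat\beta^\top x$, the loss on clean test data is $\mathbf{Risk}=\|\hat\beta-\theta\|^2/d$. Let $\mathbf{Risk}_{\rm opt}$ be its infimum over all $\lambda>0$ and all minimizers, for the realized data and mask. No tuning rule can do better.

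We let $d\to\infty$ with $n/d\to\psi\in(0,\infty]$ and $\sigma^2=\kappa n/d$, where the noise-to-sample-size ratio $\kappa>0$ is fixed. Xue et al. analyze $\psi=\infty$. We assume

$$\alpha\to0,\qquad k:=\alpha d\to\infty,\qquad \log p=o\big(d\log(1/\alpha)\big).\tag{2}$$

The fan-in $k$ may grow arbitrarily slowly. There are two regimes:

- **narrow:** $\alpha p\to c\in(0,\infty)$;
- **wide:** $\alpha p\to\infty$ and $\log(\alpha p)/k\to\gamma\in[0,\infty]$.

Put $H(q)=q\log q-q+1$. In the wide regime, let $Q_d\ge1$ solve $H(Q_d)=\log(\alpha p)/k$, and let $Q=\lim Q_d$. In the narrow regime set $Q_d=1$. Let $K=kQ_d$.

Each regime has a family of shrinkage rules $g$ applied to $G\sim\mathcal N(0,1)$. The family is indexed by $A>0$, and each rule comes with a scale $s>0$.

| Regime | $g$ | $s^2$ |
|---|---|---|
| narrow | $\dfrac{AP}{1+AP}\,G$, with independent $P\sim\mathrm{Poisson}(c)$ | $\mathbb E(1+A+AP)^{-2}$ |
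| $\gamma=0$ | $\dfrac{A}{1+A}\,G$ | $(1+A)^{-2}$ |
| $0<\gamma<\infty$ | $G-r$, where $r(1+Ae^{tr^2})=G$ | $\mathbb E[r^2e^{tr^2}]/Q$ |
| $\gamma=\infty$ | $\operatorname{sign}(G)(\lvert G\rvert-1/A)_+$ | $A^{-2}$ |

In the third row, $t>0$ is the unique constant with $\mathbb EH(e^{tr^2})=\gamma$. Define

$$b=\mathbb E[Gg],\qquad v=\mathbb E[g^2],\qquad R=\frac{1-2b+(1+\kappa)v}{1-v/\psi}.\tag{3}$$

By Lemma A.4, $v<b$, and $b$ increases with $A$ from $0$ to $\bar b$. Here $\bar b=1-e^{-c}$ in the narrow regime and $\bar b=1$ in the wide regime. We may therefore index each family by $b$.

**Theorem 3.1.** *In each regime, the following limits hold in probability.*

*(a) Fix $0<b<\min(\bar b,\psi)$ and let $\lambda=\lambda_0n\sqrt K/d$, where $\lambda_0=s(1-b/\psi)\sqrt{1+\kappa+R/\psi}$. Then $\mathbf{Risk}\to R(b)$.*

*(b) $\mathbf{Risk}_{\rm opt}\to R^*:=\inf\{R(b):0<b<\min(\bar b,\psi)\}$.*

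Write $R^*_{\rm nar}(c)$ and $R^*_{\rm wide}(\gamma)$ for these limits. The limiting Bayes risk $R_{\rm Bayes}$ is that of tuned ridge regression. It is the root in $(0,1)$ of $R=(\kappa+R/\psi)/(1+\kappa+R/\psi)$.

**Theorem 3.2.** *For every $\kappa>0$ and $\psi\in(0,\infty]$:*

*(a) $R^*_{\rm nar}(c)$ is strictly decreasing, and tends to $R_{\rm Bayes}$ as $c\to\infty$.*

*(b) $R^*_{\rm wide}(\gamma)$ is continuous and strictly increasing on $[0,\infty]$, with $R^*_{\rm wide}(0)=R_{\rm Bayes}$.*

*Moreover, for fixed $\psi$ and $\kappa\to\infty$,*

$$1-R_{\rm Bayes}\sim1/\kappa,\qquad 1-R^*_{\rm wide}(\infty)=e^{-(1/2+o(1))\kappa}.\tag{4}$$

**The Best Widths Form a Window.** The tuned network is asymptotically Bayes optimal when the fan-out diverges but stays $e^{o(k)}$. It is strictly worse on either side, and it ends at the tuned lasso risk $R^*_{\rm wide}(\infty)$. For $\psi=\infty$ and $\kappa=1$, evaluating (3) gives an ascent from $0.5$ to about $0.595$.

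**Heavy Noise Erases What Was Learned.** The zero predictor has limiting risk $1$. By (4), the widest networks retain only an exponentially small fraction of the improvement over it that intermediate widths achieve.

**Proportional Width Suffices.** The width needed is exponential in the fan-in, but only linear in the dimension.

**Corollary 3.3.** *For $\gamma\in[0,\infty)$ and $\delta>0$ there is $k_0$ such that, for every fixed $k\ge k_0$, the network with $\alpha=k/d$ and $p=\lceil e^{\gamma k}d\rceil$ satisfies*

$$\limsup_{d\to\infty}\mathbb P\big(|\mathbf{Risk}_{\rm opt}-R^*_{\rm wide}(\gamma)|>\delta\big)\le\delta.$$

Thus, at a large constant fan-in, width $d$ is nearly Bayes optimal, while a suitable constant multiple of $d$ is worse for every $\lambda$.

### 3.2 Effect of Density: From Ridge to Lasso

Let $S_j$ be the support of row $j$ of $M$. Balancing the input and output weights of each neuron reduces (1) to minimizing $\|X^\top\beta-y\|^2+2\lambda\Omega(\beta)$, where

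$$\Omega(\beta)=\min\Big\{\sum_j\|\beta^{(j)}\|:\ \sum_j\beta^{(j)}=\beta,\ \operatorname{supp}\beta^{(j)}\subseteq S_j\Big\}.$$

This is a norm on vectors supported in $\bigcup_jS_j$, and is infinite elsewhere. Normalize it as $N=\sqrt K\,\Omega/d$. For a square-integrable random variable $B$, define $N_0(B)=(\mathbb EB^2)^{1/2}$, $N_\infty(B)=\mathbb E|B|$, and

$$N_\gamma(B)^2=Q\min\big\{\mathbb E[B^2/q]:\ q>0,\ \mathbb EH(q)\le\gamma\big\},\qquad0<\gamma<\infty.\tag{5}$$

The minimum is over random variables $q$.

**Theorem 3.4.** *In the wide regime, let $\beta\in\mathbb R^d$ be deterministic. Suppose the empirical law of its entries converges, weakly and in second moment, to that of $B\not\equiv0$. Every $\beta'$ with $\|\beta'-\beta\|=o_{\mathbb P}(\sqrt d)$ satisfies $N(\beta')\ge N_\gamma(B)-o_{\mathbb P}(1)$, and some such $\beta'$ satisfies $N(\beta')\to N_\gamma(B)$ in probability.*

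The perturbation is needed because a few inputs may be connected to no neuron. The theorem does not involve the data distribution.

**Density Is $\ell_2$ Regularization Only Inside the Window.** At $\gamma=0$, the penalty $\Omega(\beta)$ acts as $\|\beta\|/\sqrt\alpha$. This matches a dense network with weight decay $\lambda/\sqrt\alpha$, and is the analogue of the $\lambda/\alpha$ rule of Xue et al. For $\gamma>0$, training can favor neurons that see coordinate $i$ with frequency $\alpha q_i$ instead of $\alpha$. The width sets the entropy budget $\gamma$ for this selection. It thereby changes the shape of the penalty, which no choice of $\lambda$ can undo.

### 3.3 Limits of Wider but Sparser Models

Fixing the expected number $\alpha pd$ of first-layer weights fixes the fan-out. Widening the network then lowers the fan-in and raises $\log(\alpha p)/k$. Under (2), this leaves the limiting tuned risk unchanged in the narrow regime and while $\gamma=0$. Every increase in $\gamma$ strictly raises it.

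The upper bound on $p$ in (2) cannot be dropped. When $p\gg\alpha^{-d}$, some Bernoulli row is entirely ones, and $\Omega$ is again the Euclidean norm. This cannot happen if each neuron has exactly $k$ inputs. For such masks, Appendix A.6 shows that the Bayes-optimal window is still present and that infinite width has the lasso risk.

## 4 Conclusion and Discussion

When both layers are trained, width and density jointly determine the shape of the penalty. This produces a final ascent under optimal weight decay, which we have computed exactly and shown to be strictly monotone.

The results concern linear activations and global minimizers, and they give no rates of convergence. The direction of the effect depends on the teacher. Theorem 3.4 holds regardless of the teacher, and the drift toward $\ell_1$ that harms a Gaussian teacher may help a sparse one. Whether this drift explains the gains from low density that Xue et al. observe in deep networks remains open.

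## Appendix A. Theoretical Results

**Notation.** We write $\operatorname{avg}$ for $d^{-1}\sum_{i\le d}$, and set $\langle u,w\rangle=u^\top w/d$ and $\|w\|_d=\|w\|/\sqrt d$. Row $j$ of the mask is $M_j$. Put $D_i=\sum_jM_{ji}$ and $L=\log(\alpha p)$. Limits and order symbols for random quantities are in probability, and "w.h.p." means with probability tending to one.

Assumption (2) gives $K=o(d)$. Indeed, $\alpha Q_d\ge\delta$ along a subsequence would imply $L\ge kH(\delta/\alpha)\sim\delta d\log(1/\alpha)$.

### A.1 Two Bounds on the Penalty

Let $m=\sum_ja_jM_j$ be a convex combination of rows, with $m_i>0$ on the support of $\beta$. Taking $\beta^{(j)}_i=a_jM_{ji}\beta_i/m_i$ and using concavity of the square root gives

$$N(\beta)^2\le Q_d\operatorname{avg}(\alpha\beta_i^2/m_i).\tag{6}$$

In the other direction, Cauchy–Schwarz on each $\beta^{(j)}$ gives

$$\max_j\|\xi_{S_j}\|^2\le K\quad\Longrightarrow\quad N(\zeta)\ge\langle\xi,\zeta\rangle\ \text{ for all }\zeta.\tag{7}$$

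We say that a sequence $\beta$ has *value* $\nu$ and *tangent* $\xi$ if $\|\beta\|_d$ and $\|\xi\|_d$ are $O(1)$, $\langle\xi,\beta\rangle\to\nu$, and:

- **(T1)** some $\beta'$ has $\|\beta'-\beta\|_d\to0$ and $N(\beta')\le\nu+o(1)$;
- **(T2)** $N(\zeta)\ge\langle\xi,\zeta\rangle-o(1)\|\zeta\|_d$, uniformly in $\zeta\in\mathbb R^d$.

By (7), (T2) follows if a perturbation of $\xi$ of size $o(1)$ in $\|\cdot\|_d$ has squared Euclidean norm at most $(1+o(1))K$ on every $S_j$.

**Lemma A.1 (covering).** *Let $\gamma>0$. Let $q_i\in[Q_d/C,CQ_d]$ be deterministic, with $C$ fixed and $\limsup\operatorname{avg}H(q_i)/H(Q_d)<1$. Then some convex combination $m$ of rows satisfies $\operatorname{avg}|m_i/(\alpha q_i)-1|\to0$. For $\gamma=0$, the same holds with $q_i=1$.*

*Proof.* For $q_i=1$, take $m_i=D_i/p$ and use $\mathbb E|D_i/(\alpha p)-1|\le(\alpha p)^{-1/2}$.

Now let $\gamma>0$, and choose $\delta>0$ so that the limsup is at most $1-2\delta$. Since $Q_d$ stays away from $1$, we have $K(1+\log Q_d)=O(L)$. Put $\pi_i=\alpha q_i$, so $\pi_i=O(K/d)=o(1)$. Let $\tilde{\mathbb P}$ be the product Bernoulli$(\pi_i)$ law, and let $\Lambda$ be its log-likelihood ratio against the law of a row. Under $\tilde{\mathbb P}$,

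$$\tilde{\mathbb E}\Lambda=\sum_i\Big[\alpha H(q_i)+(1-\alpha)H\Big(\frac{1-\pi_i}{1-\alpha}\Big)\Big]\le(1-2\delta+o(1))L.$$

Here the second terms sum to $O(K^2/d)$, because $H(x)\le(x-1)^2$. The variance of $\Lambda$ is $O(K(1+\log Q_d)^2)=o(L^2)$. Hence the event $\mathcal B=\{\Lambda>(1-\delta)L\}$ has $\tilde{\mathbb P}(\mathcal B)\to0$.

Set $a_j=p^{-1}e^{\Lambda(M_j)}\mathbf 1\{M_j\notin\mathcal B\}$, so that $a_j\le\alpha e^{-\delta L}$, and let $\tilde m=\sum_ja_jM_j$. Then $\mathbb E\tilde m_i\le\pi_i$. With $S$ the support of a row drawn from $\tilde{\mathbb P}$, Cauchy–Schwarz gives

$$\sum_i(\pi_i-\mathbb E\tilde m_i)=\tilde{\mathbb E}\big[|S|\mathbf 1_{\mathcal B}\big]=o(K).$$

Also $\operatorname{Var}\tilde m_i\le\alpha e^{-\delta L}\pi_i=o(\pi_i^2)$ uniformly in $i$. Since $\pi_i\ge K/(Cd)$, we get $\operatorname{avg}|\tilde m_i/\pi_i-1|\to0$. Finally, $\sum_ja_j$ has mean $1-o(1)$ and variance at most $\alpha e^{-\delta L}$. Dividing $\tilde m$ by this sum gives $m$. ∎

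**Lemma A.2 (trimming).** *Fix $x_1,\dots,x_d\ge0$ and $T$. Let $I$ be the union of those $S_j$ with $\sum_{l\in S_j}x_l>T$. Then*

$$\mathbb P(i\in I)\le\exp\Big(L+x_i-T+\alpha\sum_l(e^{x_l}-1)\Big).$$

*Proof.* By Markov's inequality, a given row contains $i$ and exceeds $T$ with probability at most $\alpha e^{x_i-T}\prod_{l\ne i}(1+\alpha(e^{x_l}-1))$. Sum over the $p$ rows. ∎

After the coordinates in $I$ are deleted, every row has $x$-sum at most $T$, provided $T\ge0$.

### A.2 Proof of Theorem 3.4

It suffices to show that $\beta$ has value $N_\gamma(B)$ and a tangent.

We first record a consequence of Lemma A.1. Given $q$ and $m$ as there, set $\beta_i$ to zero wherever $m_i<(1-\delta_d)\alpha q_i$, with $\delta_d\to0$ slowly. This affects $o(d)$ coordinates. The $\beta_i^2$ are uniformly integrable under their empirical laws, so the resulting $\beta'$ satisfies $\|\beta'-\beta\|_d\to0$. By (6),

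$$N(\beta')^2\le(1+o(1))\,Q_d\operatorname{avg}(\beta_i^2/q_i).\tag{8}$$

Auxiliary parameters below are sent to their limits after $d\to\infty$, and then chosen along a slow diagonal sequence.

**Case $0<\gamma<\infty$.** For $a>0$, define $U$ by $B=aUe^{U^2}$. Both $H(e^{U^2})$ and $e^{U^2}-1$ are at most $U^2e^{U^2}\le B^2/a^2$. So $\mathbb EH(e^{U^2})$ decreases continuously from $\infty$ to $0$ as $a$ grows. Choose $a$ to make it equal $\gamma$, and define $\varsigma>0$ by

$$Q\varsigma^2=\mathbb E[U^2e^{U^2}]=\gamma+\mathbb E(e^{U^2}-1).$$

Young's inequality $qx\le H(q)+e^x-1$ gives $\mathbb E[qU^2]\le Q\varsigma^2$ for every feasible $q$ in (5). Therefore

$$\mathbb E[B^2/q]\ge\frac{(\mathbb E[BU])^2}{\mathbb E[qU^2]}\ge a^2Q\varsigma^2,$$

with equality at $q=e^{U^2}$. Hence $N_\gamma(B)=aQ\varsigma=\mathbb E[BU]/\varsigma$.

Define $u_i$ by $\beta_i=au_ie^{u_i^2}$, and put $\xi=u/\varsigma$. The functions of $\beta_i$ averaged below are continuous with at most quadratic growth, so their averages converge. In particular $\langle\xi,\beta\rangle\to N_\gamma(B)$.

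For (T1), use (8) with $q_i=\min(e^{(1-\delta)u_i^2},C)$, and let $\delta\to0$ and $C\to\infty$.

For (T2), use Lemma A.2 with $x_i=u_i^2$ and

$$T=L+\alpha\sum_l(e^{x_l}-1)+\sqrt k.\tag{9}$$

Then $T/K\to\varsigma^2$ and $\mathbb P(i\in I)\le\min(1,e^{u_i^2-\sqrt k})$. Uniform integrability gives $\|\xi\mathbf 1_I\|_d\to0$, so $\xi\mathbf 1_{I^c}$ is the required perturbation.

**Case $\gamma=0$.** Here $Q_d\to1$. Take $\xi=\beta/N_0(B)$. Inequality (8) with $q_i=1$ gives (T1).

For (T2), clip $\xi$ to $[-C,C]$ to get $\xi^C$. Apply Lemma A.2 with $x_i=t(\xi_i^C)^2$ and $T$ as in (9). Then $|I|=o(d)$. Since $L=o(k)$, we have $\limsup T/(tK)\le1+O_C(t)$. Let $t\to0$ and then $C\to\infty$.

**Case $\gamma=\infty$.** Take any deterministic $\xi$ with $|\xi_i|\le1$ and $\xi_i\beta_i=|\beta_i|$. For (T1), put $q_i=Q_dw_i$, where

$$w_i=(1-\delta)\frac{\min(|\beta_i|,C)+\delta}{\mathbb E\min(|B|,C)+\delta}.\tag{10}$$

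Since $Q_d\to\infty$, we have $\operatorname{avg}H(q_i)/H(Q_d)\to1-\delta$. The limit of the right side of (8) tends to $(\mathbb E|B|)^2$ as $C\to\infty$ and then $\delta\to0$.

For (T2), take $x_i=\log Q_d$ and $T=(K+\sqrt K)\log Q_d$. Since $L+k(Q_d-1)=K\log Q_d$, Lemma A.2 gives $\mathbb P(i\in I)\le Q_d^{1-\sqrt K}\to0$. Outside $I$, every row has at most $K+\sqrt K$ entries. ∎

### A.3 The Shrinkage Rules

Let $G_1,\dots,G_d$ be independent standard Gaussians, independent of $M$. Let $g_i$ be the rule $g$ applied to $G_i$, with $D_i$ in place of $P$ in the narrow regime.

**Lemma A.3.** *The vector $(g_i)$ has value $(b-v)/s$ and tangent $\big((G_i-g_i)/s\big)_i$.*

*Proof.* In the wide regime, condition on the $G_i$ and use the tangents of Section A.2. For $0<\gamma<\infty$, we have $g=Are^{tr^2}$, so $U=\sqrt t\,r$ and $\varsigma=\sqrt t\,s$.

In the narrow regime, put $r_i=G_i/(1+AD_i)$, so that $g_i=AD_ir_i$. The $D_i$ are independent and converge in law to $P$. The identity $\mathbb E[Pf(P)]=c\,\mathbb Ef(P+1)$ gives $\operatorname{avg}D_ir_i^2\to cs^2$. Thus $\operatorname{avg}(r_ig_i)/s\to Acs=(b-v)/s$. With $m_i=D_i/p$, the right side of (6) tends to $(Acs)^2$, which proves (T1).

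For each $j$, the sum $\sum_iM_{ji}r_i^2$ has independent terms, mean $k(s^2+o(1))$, and variance at most $3k$. It exceeds its mean by $k^{2/3}$ with probability at most $3k^{-1/3}$. By Cauchy–Schwarz, the rows for which this happens contain $O(pk\cdot k^{-1/6})=o(d)$ coordinates in expectation. Deleting these coordinates proves (T2), since $|r_i|\le|G_i|$. ∎

**Lemma A.4.** *The quantities $b,v,s$ are well defined and continuous in $A$, and $0<v<b$. The map $A\mapsto b$ is an increasing bijection onto $(0,\bar b)$, and $v\to\bar b$ as $b\to\bar b$.*

*Proof.* The ratio $g/G$ lies in $[0,1]$, and lies in $(0,1)$ with positive probability. So $0<v<b$. The other claims are immediate unless $0<\gamma<\infty$.

In that case $U=\sqrt t\,r$ solves $U(1+Ae^{U^2})=\sqrt t\,G$, and

$$H(e^{U^2})\le U^2e^{U^2}\le tG^2/A.\tag{11}$$

So $\mathbb EH(e^{U^2})$ is jointly continuous, decreases in $A$, and increases strictly in $t$ from $0$ to $\infty$. Hence $t(A)$ is unique, continuous and increasing, and $b,v,s$ are continuous. As $A\to\infty$, $|r|\le|G|/(1+A)\to0$. As $A\to0$, $|g|\le\min(|G|,A|G|e^{t(1)G^2})\to0$. These give the endpoint limits.

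It remains to show that $b$ is injective. Take two distinct rules $g,g'$ with $s\ge s'$. Write $\xi=(G-g)/s$ and $\nu=\mathbb E[\xi g]$, and likewise $\xi',\nu'$. Applying (T2) for one rule to the vector from (T1) for the other gives $\mathbb E[\xi g']\le\nu'$ and $\mathbb E[\xi'g]\le\nu$. For $\Delta=g'-g=s\xi-s'\xi'$, it follows that

$$0<\mathbb E\Delta^2\le(s-s')(\nu'-\nu),\qquad\mathbb E[\xi'\Delta]\ge\nu'-\nu>0,\qquad\mathbb E[g\Delta]\ge(s-s')\nu\ge0.$$

Since $G=g+\Delta+s'\xi'$, we conclude that $b'-b=\mathbb E[G\Delta]>0$. ∎

### A.4 Proof of Theorem 3.1

We use the Gaussian min-max theorem (Thrampoulidis, Oymak and Hassibi, 2015). Let the matrix $Z$ and the vectors $z,z'$ have independent standard Gaussian entries. For compact sets $\mathcal W,\mathcal A$ and continuous $f$, put

$$\mathsf P=\min_{w\in\mathcal W}\max_{a\in\mathcal A}\{a^\top Zw+f(w,a)\},$$

$$\mathsf A=\min_{w\in\mathcal W}\max_{a\in\mathcal A}\{\|w\|a^\top z'-\|a\|z^\top w+f(w,a)\}.$$

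Then $\mathbb P(\mathsf P<x)\le2\mathbb P(\mathsf A\le x)$. If the sets are convex and $f$ is convex-concave, then also $\mathbb P(\mathsf P>x)\le2\mathbb P(\mathsf A\ge x)$. Approaching $x$ from above, the last event may be replaced by $\{\mathsf A>x\}$. We apply the theorem conditionally on $\theta,\epsilon,M$, with $\mathcal A$ the unit ball.

Write $w=\beta-\theta$ and center the residual norm:

$$\mathcal E(\beta)=\frac{\sigma}{\sqrt n}\big(\|X^\top w-\epsilon\|-\|\epsilon\|\big)\ \ge\ \mathcal E_{\min}:=-\frac{\sigma\|\epsilon\|}{\sqrt n}.$$

Note that $\mathcal E_{\min}\to-\kappa\psi$. Uniformly on bounded $\|\cdot\|_d$-balls we have $\mathcal E=O(1)$, because $|\mathcal E|\le(1+o(1))(\|X^\top w\|^2+2\|X\epsilon\|\|w\|)/n$.

Rationalizing the difference of norms gives, uniformly for bounded $\rho\ge0$,

$$\frac{\sigma}{\sqrt n}\big(\|\rho z'-\epsilon\|-\|\epsilon\|\big)\to\phi(\rho):=\frac{\rho^2}{1+\sqrt{1+\rho^2/(\kappa\psi)}}.$$

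In particular $\mathcal E(0)\to\phi(1)$. On bounded balls, the auxiliary problem therefore replaces $\mathcal E(\beta)$ by

$$\max\{\mathcal E_{\min},\ \Phi(w)+o(1)\},\qquad\Phi(w)=\phi(\|w\|_d)-\sqrt\kappa\langle z,w\rangle.$$

For any $b\in(0,\bar b)$ with $v<\psi$, define

$$\tau^2=\kappa+R/\psi,\qquad\nu_b=\sqrt{1+\tau^2}\,\frac{b-v}{s},$$

$$\omega_b=\frac{s\sqrt{\kappa(1+\tau^2)}}{\tau},\qquad\mathcal E_b=\phi(\sqrt R)-\sqrt\kappa\,\tau b.$$

If $\psi<\infty$, the last expression simplifies to

$$\mathcal E_b=\sqrt\kappa\,\tau(\psi-b)-\kappa\psi.\tag{12}$$

**Lemma A.5.** *Fix such a $b$, and fix $\delta>0$ and $C>\sqrt R$. Put $\eta=\frac12(1+C^2/(\kappa\psi))^{-3/2}$. W.h.p.:*

*(i) Some $\beta$ has $\|w\|_d\le\sqrt R+\delta$, $N(\beta)\le\nu_b+\delta$ and $\mathcal E(\beta)\le\max\{\mathcal E_{\min},\mathcal E_b+\delta\}$.*

*(ii) Every $\beta$ with $\|w\|_d\le C$ satisfies*

$$\mathcal E(\beta)-\mathcal E_b+\omega_b(N(\beta)-\nu_b)\ge\eta(\|w\|_d-\sqrt R)^2-\delta.$$

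*Proof.* Put $G_i=(\theta_i+\tau z_i)/\sqrt{1+\tau^2}$, $\beta_i^\circ=\sqrt{1+\tau^2}\,g_i$ and $w^\circ=\beta^\circ-\theta$. The law of large numbers and (3) give

$$\langle z,w^\circ\rangle\to\tau b,\qquad\|w^\circ\|_d^2\to1-2b+(1+\tau^2)v=R.$$

So $\Phi(w^\circ)\to\mathcal E_b$. By Lemma A.3, $\beta^\circ$ has value $\nu_b$ and tangent $\xi_i=(G_i-g_i)/s$.

The first two constraints in (i) define a compact convex set that depends only on $\theta$ and $M$. W.h.p. it contains the perturbation of $\beta^\circ$ from (T1), at which $\Phi=\mathcal E_b+o(1)$. The upper comparison inequality proves (i).

With respect to $\langle\cdot,\cdot\rangle$, the gradient of $\Phi$ at $w^\circ$ is

$$\frac{\sqrt\kappa}{\tau}(w^\circ-\tau z)+o(1)=-\omega_b\xi+o(1),$$

and the Hessian is at least $2\eta$ on the ball of radius $C$. On that ball, therefore,

$$\Phi(w)\ge\mathcal E_b-\omega_b\langle\xi,\beta-\beta^\circ\rangle+\eta\|w-w^\circ\|_d^2-o(1).$$

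By (T2), $\langle\xi,\beta-\beta^\circ\rangle\le N(\beta)-\nu_b+o(1)$. This proves (ii) for the auxiliary problem, with $o(1)$ in place of $\delta$. Apply the lower comparison inequality on the compact set $\{\|w\|_d\le C,\ N(\beta)<\infty\}$, including $\omega_bN(\beta)-\eta(\|w\|_d-\sqrt R)^2$ in $f$. ∎

**Proof of (a).** After division by $2n$, the objective is $J(\beta)=\Psi(\mathcal E(\beta))+\lambda_0N(\beta)$, where $\Psi(x)=(x-\mathcal E_{\min})^2/(2\sigma^2)$. We have

$$\Psi'(\mathcal E_b)\to\chi:=\tau(1-b/\psi)/\sqrt\kappa>0,\qquad\lambda_0=\chi\omega_b.$$

Put $J_0=\Psi(\mathcal E_b)+\lambda_0\nu_b$. By (i), some $\beta_1$ has $\|\beta_1-\theta\|_d\le\sqrt R+o(1)$ and $J(\beta_1)\le J_0+o(1)$. By convexity of $\Psi$ and (ii),

$$J(\beta)\ge J_0+\chi\eta(\|w\|_d-\sqrt R)^2-o(1)\qquad\text{for }\|w\|_d\le\sqrt R+1.$$

Since $J$ is convex, $J\le J(\beta_1)$ on the segment from $\beta_1$ to any minimizer. W.h.p. this segment cannot reach the boundary of the ball. The display then gives $\|\hat\beta-\theta\|_d\to\sqrt R$.

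**Proof of (b).** Part (a) gives $\mathbf{Risk}_{\rm opt}\le R^*+o(1)$. Also $R^*\le1$, since $R(b)\to1$ as $b\to0$. Fix $\delta_0\in(0,R^*)$. Call $\hat\beta$ *exceptional* if it is a minimizer for some $\lambda>0$ and has risk at most $R^*-\delta_0$. We show that w.h.p. there is none. We use only the following property of minimizers, valid for all $\beta$:

$$N(\beta)\le N(\hat\beta)\Rightarrow\mathcal E(\hat\beta)\le\mathcal E(\beta),\qquad\mathcal E(\beta)\le\mathcal E(\hat\beta)\Rightarrow N(\hat\beta)\le N(\beta).\tag{13}$$

*Step 1. There is $b_2<\bar b$ with $b_2\le\psi$ such that, for every $\delta>0$, w.h.p. all exceptional $\hat\beta$ have $N(\hat\beta)\le\nu_{b_2}+\delta$.*

If $\psi<\bar b$, take $b_2=\psi$. For $b$ slightly above $\psi$ we still have $v<\psi$, and $\mathcal E_b<-\kappa\psi$ by (12). Then (i) supplies $\beta$ with $\mathcal E(\beta)=\mathcal E_{\min}$ and $N(\beta)\le\nu_\psi+\delta$. Now apply (13).

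Suppose instead that $\bar b\le\psi$. A fraction $\bar b+o(1)$ of the coordinates lies in $\bigcup_jS_j$. If $N(\beta)<\infty$, then $w=-\theta$ on the other coordinates. Let $x$ be the $\|\cdot\|_d$-norm of the restriction of $w$ to $\bigcup_jS_j$. Uniformly over such $w$ with $\|w\|_d\le1$, we have $\|w\|_d^2=x^2+1-\bar b+o(1)$ and $\langle z,w\rangle\le x\sqrt{\bar b}+o(1)$. The lower comparison inequality gives

$$\mathcal E(\beta)\ge F(x)-o(1),\qquad F(x)=\phi\big(\sqrt{x^2+1-\bar b}\,\big)-x\sqrt{\kappa\bar b}.$$

Differentiation shows that $F$ strictly decreases as long as

$$x^2+1-\bar b<\bar R:=\frac{1-\bar b+\kappa\bar b}{1-\bar b/\psi}=\lim_{b\to\bar b}R(b)\in[R^*,\infty].$$

The limit $\bar F$ of $F$ at the end of this interval equals $\lim_{b\to\bar b}\mathcal E_b$. For $\bar b<\psi$, this follows by substituting $x^2=\bar b(\kappa+\bar R/\psi)$. For $\bar b=\psi$, both limits are $-\kappa\psi$, by (12) and $\tau^2=O(1/(\psi-b))$.

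Consequently there is a constant $c_0>0$ such that, w.h.p., all exceptional $\hat\beta$ have $\mathcal E(\hat\beta)\ge\bar F+c_0$. Choose $b_2$ with $\mathcal E_{b_2}<\bar F+c_0$, and apply (i) and (13).

*Step 2. No exceptional minimizer remains.*

The function $R$ is bounded and at least $R^*$ on $(0,b_2]$, so one $C>1$ serves for this whole interval. Put $\Delta=\eta(\sqrt{R^*}-\sqrt{R^*-\delta_0})^2$. By (ii), for each fixed $b\le b_2$, w.h.p. all exceptional $\hat\beta$ satisfy

$$\mathcal E(\hat\beta)-\mathcal E_b+\omega_b(N(\hat\beta)-\nu_b)\ge\Delta-\delta.\tag{14}$$

Since $\mathcal E_b\to\phi(1)$ as $b\to0$, we can fix $b_1<b_2$ with $\mathcal E_{b_1}\ge\phi(1)-\Delta/2$. Let $\bar\omega=\max_{[b_1,b_2]}\omega_b$, and take $\delta<\Delta/(4+4\bar\omega)$. Choose a finite grid from $b_1$ to $b_2$ along which $\nu_b$ changes by at most $\delta$ per step. W.h.p., (i) and (14) hold at all grid points.

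If $N(\hat\beta)\le\nu_{b_1}+\delta$, use $\mathcal E(\hat\beta)\le\mathcal E(0)\le\phi(1)+\delta$. The left side of (14) at $b_1$ is then at most $\Delta/2+\delta+\bar\omega\delta$, a contradiction.

Otherwise, Step 1 gives a grid point with $\nu_b+\delta\le N(\hat\beta)\le\nu_b+2\delta$. Since $b\le\psi$, we have $\mathcal E_b+\delta\ge\mathcal E_{\min}$ w.h.p. So (i) and (13) give $\mathcal E(\hat\beta)\le\mathcal E_b+\delta$. The left side of (14) is then at most $\delta+2\bar\omega\delta$, again a contradiction. ∎

### A.5 Proofs of Theorem 3.2 and Corollary 3.3

At fixed $b$, the risk (3) is strictly increasing in $v$. We therefore compare $v$ across regimes at equal $b$.

**In the wide regime, $v$ strictly increases with $\gamma$.** Fix $b\in(0,1)$. For each $t\ge0$, there is a unique $A(t)$ such that the rule defined by $r(1+Ae^{tr^2})=G$ has $\mathbb E[Gg]=b$. Both $A(t)$ and, by (11), $\mathbb EH(e^{tr^2})$ are continuous in $t$, and the latter vanishes at $t=0$.

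Let $g,g'$ be the rules with this $b$ for $\gamma>\gamma'$. If $\gamma<\infty$, the intermediate value theorem and the uniqueness in Lemma A.4 show that their parameters satisfy $t>t'$. For an input $x>0$, the difference $g(x)-g'(x)$ has the sign of $Ae^{tr^2}-A'e^{t'r^2}$ at $r=x-g(x)$, and this $r$ increases with $x$. If $\gamma=\infty$, the difference is $r'(x)-\min(x,s)$, where $r'(x)=x-g'(x)$ is strictly increasing and less than $x$.

In both cases, $\mathbb E[G(g-g')]=0$ forces $g-g'$ to be negative on some interval $(0,x_0)$ and positive on $(x_0,\infty)$. The function $\ell(x)=(g(x)+g'(x))/x$ is nondecreasing and nonconstant on $(0,\infty)$. Both rules are odd, so

$$v-v'=\mathbb E\big[G(g-g')\,(\ell(|G|)-\ell(x_0))\big]>0.$$

**In the narrow regime, $v$ strictly decreases with $c$.** We have $\mathbb E(1+AP)^{-1}=1-b$ and $\mathbb E(1+AP)^{-2}=1-2b+v$. For $j=1,2$,

$$\mathbb E(1+AP)^{-j}=\int_0^\infty x^{j-1}e^{-x}e^{-c(1-e^{-Ax})}\,dx.$$

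Take $c<c'$ with equal $b$, and put $h(x)=e^{-c(1-e^{-Ax})}-e^{-c'(1-e^{-A'x})}$. Its sign is that of $c'-c-c'e^{-A'x}+ce^{-Ax}$. This combination of at most three exponentials has at most two real zeros, vanishes at $0$, and is eventually positive. Since $\int_0^\infty e^{-x}h\,dx=0$, the function $h$ changes sign exactly once on $(0,\infty)$, from negative to positive, at some $x_0$. Thus

$$v-v'=\int_0^\infty(x-x_0)e^{-x}h(x)\,dx>0.$$

**Strictness survives the infimum.** From (3),

$$1-R=\frac{2b-(1+\kappa+1/\psi)v}{1-v/\psi}.\tag{15}$$

For $\gamma=\infty$, we have $b=\mathbb P(|G|>s)$ and

$$v/b=\mathbb E\big[(|G|-s)^2\,\big|\,|G|>s\big]\sim2/s^2\qquad(s\to\infty).\tag{16}$$

So $R^*_{\rm wide}(\gamma)\le R^*_{\rm wide}(\infty)<1$, and the infimum is not approached as $b\to0$.

Nor is it approached as $b\to1$. That limit is excluded if $\psi<1$, and gives $R\to\infty$ if $\psi=1$. If $\psi>1$, it gives $R\to\kappa/(1-1/\psi)$ for every $\gamma$. The soft threshold with small $s$ does strictly better, because $\mathbb E(G-g)^2\le s^2$ and $v=1-2s\,\mathbb E|G|+O(s^2)$.

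Hence $R^*_{\rm wide}(\gamma)=R(b)$ for some $b\in(0,1)$ with $b\le\psi$. At this $b$, every $\gamma'<\gamma$ has strictly smaller $R$. By continuity in $b$, $R^*_{\rm wide}(\gamma')<R^*_{\rm wide}(\gamma)$.

In the narrow regime, $b\sim Ac$ and $v=O(A^2)$ as $A\to0$, so $R^*_{\rm nar}(c)<1$. The infimum is therefore attained on $(0,\min(\bar b,\psi)]$, with $R$ extended by its limit at $\bar b$. Every $c'>c$ has strictly smaller $v$ at that point. This includes $b=\bar b$, where $v=b>v'$. So $R^*_{\rm nar}$ is strictly decreasing.

**The value at $\gamma=0$.** Here $v=b^2$. With $\tau_*^2=\kappa+R_{\rm Bayes}/\psi$, the inequality $R(b)\ge R_{\rm Bayes}$ is equivalent to

$$1-2b+(1+\tau_*^2)b^2\ge\frac{\tau_*^2}{1+\tau_*^2}.$$

This always holds, with equality at $b=1/(1+\tau_*^2)=R_{\rm Bayes}/\tau_*^2<\psi$.

**Continuity.** Let $\gamma_j\to\gamma$ in $[0,\infty]$. From a parameter sequence in regime $\gamma_j$, select a term at which $\mathbf{Risk}_{\rm opt}$ is within $1/j$ of $R^*_{\rm wide}(\gamma_j)$ with probability at least $1-1/j$. If the selected terms are far enough along, they satisfy (2) and form a sequence in regime $\gamma$. Theorem 3.1(b) then gives $R^*_{\rm wide}(\gamma_j)\to R^*_{\rm wide}(\gamma)$. The same construction with $c_j\to\infty$ and $k\ge j\log c_j$ gives $R^*_{\rm nar}(c_j)\to R^*_{\rm wide}(0)$.

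**Heavy noise.** We have $1-R_{\rm Bayes}=1/(1+\tau_*^2)\sim1/\kappa$. The ratio in (16) is positive and continuous on $s\ge0$, so (15) can be positive only if $s^2\ge(1-o(1))\kappa$. In that case it is at most $(2+o(1))b\le e^{-(1/2-o(1))\kappa}$. Conversely, for fixed $\delta>0$, the choice $s^2=(1+\delta)\kappa$ makes (15) at least a positive constant times $b=e^{-(1+\delta+o(1))\kappa/2}$. This proves (4). ∎

**Proof of Corollary 3.3.** If the claim failed, there would be $k_j\to\infty$, each violating the probability bound at arbitrarily large $d$. Choosing such $d_j$ large enough gives a sequence that satisfies (2) and lies in regime $\gamma$. This contradicts Theorem 3.1(b). ∎

### A.6 A Variant with Exact Fan-in

**Proposition A.6.** *Let the $S_j$ be independent uniform $k$-subsets of the inputs, with $k\to\infty$ and $\alpha=k/d\to0$. If $\alpha p\to\infty$ and $\log(\alpha p)=o(k)$, then $\mathbf{Risk}_{\rm opt}\to R_{\rm Bayes}$. If $p$ is so large that w.h.p. every $k$-subset occurs, then $\mathbf{Risk}_{\rm opt}\to R^*_{\rm wide}(\infty)>R_{\rm Bayes}$.*

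*Proof.* Normalize with $Q_d=1$ and $K=k$. Section A.4 uses the mask only through Lemma A.3 and the fraction of inputs covered, which tends to one here. So it suffices to check (T1) and (T2).

In the first case, $D_i$ is still Binomial$(p,\alpha)$. Given $i\in S_j$, Maclaurin's inequality bounds the conditional mean of $\exp\sum_{l\in S_j\setminus\{i\}}x_l$ by

$$\Big(\frac1{d-1}\sum_{l\ne i}e^{x_l}\Big)^{k-1}\le\exp\Big(\alpha\sum_l(e^{x_l}-1)\Big).$$

So Lemma A.2 holds, and the proof for $\gamma=0$ applies unchanged.

In the second case, take the tangent used for $\gamma=\infty$. Then (T2) is immediate from (7). With $w_i$ as in (10) and $d$ large, the vector $(\alpha w_i)$ has entries at most $1$ and sum at most $k$. It is therefore dominated by a convex combination of indicators of $k$-subsets. Now (6) gives $N(\beta)^2\le\operatorname{avg}(\beta_i^2/w_i)$, and (T1) follows as before. ∎
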